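\documentclass{article}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\NP}{\textnormal{NP}}
\newcommand{\poly}{\textnormal{poly}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\Weak}{\mathsf{ERM}_{\textnormal{weak}}}
\newcommand{\Bit}{\mathsf{ERM}_{\textnormal{bit}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Os}{O^{*}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Why Not Round? Training a Neural Network\\ to Beat a Coin Flip Is $\ER$-Complete}
\author{Claude}
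\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitting a neural network exactly is $\ER$-complete. It is tempting to blame exact arithmetic: once a small error is tolerated, one expects to round the weights and so place training in NP. The papers that proved exact hardness left this question open. We show that approximation does not help. For ReLU networks with three hidden layers and one output, it is $\ER$-complete to distinguish data that can be fitted exactly from data on which no weights reach accuracy above $1/2+\eps$. With an arbitrarily small error in place of an exact fit, the same gap is $\ER$-hard under randomized reductions for sigmoid, $\tanh$, softplus, SiLU, GELU and all non-linear polynomials. For fully connected ReLU networks with one hidden layer, it is $\ER$-complete to approximate the optimal squared loss within an inverse-polynomial additive error. Unconditionally, there are datasets that real weights classify perfectly but on which beating chance takes exponentially many significant bits. Finally, bounding the weights produces a dichotomy for the standard squared loss: approximate training falls into NP for ReLU and other Lipschitz activations, and stays $\ER$-complete for polynomial ones.
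\end{abstract}

\section{Introduction}

Empirical risk minimization (ERM) takes an architecture and a rational dataset and asks for weights of small loss. With real weights, the decision problem is complete for $\ER$, the class of problems reducible to solving polynomial systems over the reals. Abrahamsen, Kleist and Miltzow~\cite{AKM} proved this for sparse linear networks, and Bertschinger, Hertrich, Jungeblut, Miltzow and Weber~\cite{BHJMW} proved it for fully connected ReLU networks with one hidden layer.

Both proofs ask for loss exactly zero, whereas practical training tolerates error and uses finite precision. The first paper asks whether hardness survives an additive error. The second suggests that rounding the weights might put approximate training in NP, and poses this as an open problem. Doron-Arad and Mossel~\cite{DM} build finite precision into the model. Their problem $\Bit$ allows only weights of polynomial bit-length, and for ReLU it is NP-complete. This describes the original task only if short weights come close to the real optimum. All three papers therefore lead to one question:
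\begin{quote}
\emph{Does the hardness of training with real weights disappear when an approximately optimal network is good enough?}
\end{quote}
We show that it does not, even if ``good enough'' only means better than guessing. The reason is that coarse constraints on what a network computes can force very fine relations among its weights.

\subsection{Main Results}

Let $\Weak(\sigma,\eps)$ be the following promise problem. We are given an architecture with activation $\sigma$ and one output, and a dataset with labels $\pm1$. In a YES instance, some real weights fit every label to within $\eps$. In a NO instance, no real weights predict the correct sign on more than a $1/2+\eps$ fraction of the data. A constant predictor always achieves $1/2$, so this gap is essentially the widest possible. Throughout, $0<\eps\le1/8$, and our reductions run in time polynomial in $1/\eps$.

We treat two families of non-affine activations: piecewise-linear functions and Pfaffian functions. The second family includes sigmoid, $\tanh$, softplus, SiLU, GELU and polynomials.

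\begin{theorem}\label{thm:weak}
For every piecewise-linear $\sigma$ and every $\eps$, the problem $\Weak(\sigma,\eps)$ is $\ER$-complete. This holds for networks with three hidden layers, and with YES instances that can be fitted exactly. For every Pfaffian $\sigma$, the problem is $\ER$-hard under randomized reductions.
\end{theorem}

In a NO instance the mean squared loss is at least $1-4\eps$ and the mean hinge loss is at least $1-2\eps$, while the zero predictor has loss $1$ (Section~\ref{sec:prel}). Hence the theorem covers the standard losses.

\begin{corollary}
Unless $\NP=\ER$, no $\NP$ verifier distinguishes ReLU instances with optimal mean squared loss $0$ from those with optimal loss at least $0.99$.
\end{corollary}

The first layer in Theorem~\ref{thm:weak} is sparse. Our next result concerns the fully connected networks for which the question of~\cite{BHJMW} was asked.

\begin{theorem}\label{thm:fc}
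Consider fully connected ReLU networks with one hidden layer and eight outputs, and integer data written in unary. It is $\ER$-complete to distinguish whether the infimum of the mean squared loss is $0$ or at least $1$.
\end{theorem}

If the data are rescaled to $[-1,1]$, this is an inverse-polynomial additive gap. The next result separates real ERM from $\Bit$ without any complexity assumption. It also covers floating-point weights with unlimited exponent range.

\begin{theorem}\label{thm:bits}
Let $\sigma$ be piecewise-linear or Pfaffian. For all $m$ and $\eps$ there is a YES instance of $\Weak(\sigma,\eps)$ of size $\poly(m,1/\eps)$ with the following property. If every first-layer weight has the form $2^e p/q$, where $e\in\Z$ and $p,q$ are integers of at most $2^m$ bits, then the accuracy is at most $1/2+\eps$.
\end{theorem}

Rounding does work for Lipschitz activations when the weights are bounded. The first half of the next theorem is this folklore observation. The second half shows that it fails for every non-linear polynomial.

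\begin{theorem}\label{thm:bounded}
Restrict all weights and biases in $\Weak(\sigma,\eps)$ to $[-1,1]$.
\begin{itemize}
\item If $\sigma$ is Lipschitz and can be evaluated to $k$ bits in time polynomial in $k$ and the length of its argument, the problem is in $\NP$.
\item If $\sigma\in\Q[T]$ has degree at least $2$, the problem is $\ER$-complete under randomized reductions.
\end{itemize}
\end{theorem}

\begin{table}[h]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}lccc@{}}
\toprule
\textbf{Setting} & \textbf{ReLU} & \textbf{Sigmoid, GELU} & \textbf{Polynomial}\\
\midrule
$\Weak$, real weights & $\ER$-complete & $\ER$-hard$^{*}$ & $\ER$-complete$^{*}$\\
$\Weak$, weights in $[-1,1]$ & in NP & in NP & $\ER$-complete$^{*}$\\
Additive gap, fully connected & $\ER$-complete & $\cdot$ & $\cdot$\\
Bits needed to beat chance & $2^{|I|^{\Omega(1)}}$ & $2^{|I|^{\Omega(1)}}$ & $2^{|I|^{\Omega(1)}}$\\
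\bottomrule
\end{tabular}
\caption{Worst-case complexity of approximate training on instances of size $|I|$. A star marks a randomized reduction.}
\end{table}

\subsection{Discussion}

\paragraph*{Real vs.\ bit ERM.}
On the instances of Theorem~\ref{thm:bits}, the real optimum is a perfect classifier and the optimum of $\Bit$ is no better than guessing, up to $\eps$. In the worst case, then, $\Bit$ is not an approximation of real ERM. For ReLU, Theorem~\ref{thm:weak} says more: unless $\NP=\ER$, no other encoding of the weights gives short certificates that can be checked efficiently.

\paragraph*{Activation and loss functions.}
The separation of ReLU from polynomials in~\cite{DM} is a $\#\mathrm{P}$-hardness result for a loss that extracts one bit of the output. For the hinge loss that paper proves PosSLP-hardness. Theorem~\ref{thm:bounded} separates the two families for bounded real weights, with the squared loss and a near-maximal gap, assuming $\ER\not\subseteq\mathrm{AM}$. Avoiding PosSLP matters here. The evidence for its hardness used in~\cite{DM} assumes both the constructive radical conjecture and $\NP\not\subseteq\mathrm{BPP}$, and Appendix~\ref{sec:radical} shows that these two assumptions contradict each other.

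\paragraph*{Limitations.}
Our results are worst-case and concern the given architecture. A larger network fits our datasets easily, so we claim nothing about improper learning. The input dimension grows with the instance. For fully connected networks we obtain an inverse-polynomial gap, and a constant gap remains open. For transcendental activations with unrestricted weights we prove lower bounds only.

\subsection{Related Work}

\paragraph{Exact training.}
Besides~\cite{AKM,BHJMW,DM}, Hankala et al.~\cite{HHKV} relate exact training with other activations to extensions of the existential theory of the reals. The class $\ER$ contains NP and was recently placed in the counting hierarchy~\cite{Mei}.

\paragraph{Approximate training.}
NP-hardness is known for approximate ReLU training~\cite{GKMR} and for weakly learning intersections of halfspaces~\cite{KS}. Such results are compatible with membership in NP. Bienstock, Mu\~noz and Pokutta~\cite{BMP} discretize bounded weights to obtain approximation algorithms. Training problems can also lack a minimizer, with weights diverging as the loss approaches its infimum~\cite{LRG}. Our reductions exploit this kind of degeneration.

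\paragraph{Hardness of approximation in $\ER$.}
Stade~\cite{Sta} proved a PCP theorem for $\ER$, together with a precision lower bound, and Dorfer et al.~\cite{DHKMV} transferred it to geometric problems. There, constraints are checked exactly and a small constant fraction may fail. Here, every constraint may be numerically inexact and almost half may fail. We use no PCP theorem. The closest antecedent of our approach is the result of Deligkas et al.~\cite{DFMS} that polynomial systems with unbounded variables remain $\ER$-hard under additive error. That setting allows arbitrary polynomial constraints, while a training instance controls only the outputs of a network whose weights are all free.

\paragraph{Techniques.}
We encode arithmetic by collinearity, following von Staudt, Mn\"ev and Shor~\cite{Mne,Sho}. Repeated squaring as a source of exponential precision appears in~\cite{GPS}, and scaling solutions into a tiny range in~\cite{MS}. Counting the breakpoints of a ReLU network is central in~\cite{BHJMW}. Periodic labels are a familiar source of hardness in learning~\cite{Sha}. Our contributions are the span system of Lemma~\ref{lem:span} and the gap amplification of Section~\ref{sec:weak}.

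\paragraph{Organization.}
Section~\ref{sec:prel} fixes the model and states the results we cite. Section~\ref{sec:fit} gives the core reduction and Theorem~\ref{thm:fc}. Section~\ref{sec:weak} amplifies the gap, which yields the other three theorems. Full proofs are in the appendices.

\section{Preliminaries}\label{sec:prel}

\paragraph{Notations.}
We write $[k]=\{1,\dots,k\}$, $|\cdot|$ for the Euclidean norm and $e_i$ for standard basis vectors. We set $\sgn0=1$. The symbol $\Os(x)$ denotes a quantity of norm at most $x$ times a fixed polynomial in the size of the input to the reduction.

\paragraph{Networks and activations.}
An architecture is a directed acyclic graph. A hidden neuron applies $\sigma$ to an affine function of its in-neighbors, and an output neuron computes an affine function of its in-neighbors. All weights and biases are trainable. They form the real vector $\theta$, and $f_\theta$ is the resulting function.

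A \emph{piecewise-linear} activation is continuous and has finitely many pieces, with rational coefficients. A \emph{Pfaffian chain} is a sequence of analytic functions $f_1,\dots,f_r$ on $\R$ in which $f_i'(x)$ is a polynomial in $x,f_1(x),\dots,f_i(x)$. A \emph{Pfaffian} function is a polynomial in $x$ and the members of a chain. Activations are fixed and non-affine.

\begin{definition}[$\Weak(\sigma,\eps)$]
The input is an architecture with one output, and samples $(x_i,y_i)$ with rational $x_i$ having entries in $[-1,1]$ and with $y_i\in\{\pm1\}$. The \emph{accuracy} of $\theta$ is the fraction of $i$ with $\sgn f_\theta(x_i)=y_i$. The instance is YES if some $\theta$ has $|f_\theta(x_i)-y_i|\le\eps$ for all $i$. It is NO if every $\theta$ has accuracy at most $1/2+\eps$.
\end{definition}

Let $\bar f=\frac12\int_{-1}^1\sgn(f_\theta-b)\,db$ be the output clipped to $[-1,1]$. Each $f_\theta-b$ is computed by the same architecture, so in a NO instance the mean of $y\bar f$ is at most $2\eps$. The loss bounds in the introduction follow from $(f_\theta-y)^2\ge1-2y\bar f$ and $\max\{0,1-yf_\theta\}\ge1-y\bar f$.

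\paragraph{Complexity classes.}
Reductions are polynomial-time and many-one. Our randomized reductions always map YES to YES, and map NO to NO with probability at least $2/3$. A promise problem lies in a class if some language in the class separates its YES instances from its NO instances. For piecewise-linear activations and for polynomials over $\Q$, all our problems lie in $\ER$: introduce a variable for each parameter and for the value of each neuron on each sample.

\paragraph{Results used.}
An ETR-INV instance is a list of constraints $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=1$, to be satisfied by numbers in $[1/2,2]$.

\begin{theorem}[\cite{AAM}]\label{thm:inv}
\textnormal{ETR-INV} is $\ER$-complete.
\end{theorem}

\begin{theorem}[\cite{BR}]\label{thm:ball}
Let a nonempty real set be defined by equations and weak inequalities of bounded degree, with integer coefficients and total length $\ell$. Then it meets the ball of radius $2^{2^{\poly(\ell)}}$ about the origin. If it is bounded, it lies in this ball.
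\end{theorem}

\begin{theorem}[\cite{Kho,GV}]\label{thm:khov}
A Pfaffian function on $\R$ with a chain of length $r$, defined by polynomials of degree at most $\delta\ge2$, is identically zero or has at most $2^{O(r^2)}\delta^{O(r+1)}$ zeros.
\end{theorem}

\begin{theorem}[\cite{KM,AB}]\label{thm:vc}
For a fixed Pfaffian activation, the classifiers $\sgn f_\theta$ of an architecture of size $n$ have VC dimension $\poly(n)$. Hence, with probability at least $2/3$, a set of $\poly(n,1/\eps)$ independent samples estimates all their accuracies to within $\eps/4$.
\end{theorem}

\section{Computational Complexity of Approximate Fitting}\label{sec:fit}

Fix an ETR-INV instance $\varphi$ and an integer $m\ge1$ in unary. (The parameter $m$ matters only for Theorem~\ref{thm:bits}.) We first convert $\varphi$ into a system with a known trivial solution, from which one can move in a specified coordinate exactly when $\varphi$ is satisfiable.

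\begin{lemma}\label{lem:normal}
In polynomial time one can compute integers $2\le t\le K\le\poly(|\varphi|,m)$, an inverse-polynomial $\gamma>0$, and a system $\Sigma$ in unknowns $z_{-K},\dots,z_K$, with $z_0=0$ and $z_1=1$ fixed. Its equations have the forms
\[
z_a+z_b=z_{a+b}\quad(b\ne0),\qquad z_az_b=z_{ab}\quad(b\ge2).
\]
With $\Delta=z_t+z_{-t}$, the following hold.
\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, then $\Sigma$ has solutions with $\Delta>0$ arbitrarily close to the trivial solution $z_a=a$.
\item Suppose that $|z_a-a|\le\gamma$ for all $a$, that $\Delta\neq0$, and that every equation holds up to $\gamma|\Delta|$. Then $\varphi$ is satisfiable, and $|\Delta|/2\le|z_t-t|\le2^{-2^m}$.
\end{enumerate}
\end{lemma}

Part (b) requires errors that are small \emph{relative} to $\Delta$. The ratio of two tiny numbers is the direction of a tiny vector, and a trainable weight can scale that vector up until its direction is visible. The next definition isolates this mechanism.

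\begin{definition}[Span system]
A \emph{span system} consists of a set $\mathcal N$ of $n$ indices and $d$ \emph{tests} $(A_i,c_i)$, with $A_i\subseteq\mathcal N$ and \emph{target} $c_i\in\Z^8$. An \emph{$\eta$-solution} is a matrix $V$ with columns $v_a\in\R^8$, $a\in\mathcal N$, and a matrix $W\in\R^{\mathcal N\times d}$ with $W_{a,i}=0$ for $a\notin A_i$, such that
\[
\Bigl|\sum_{a\in A_i}W_{a,i}v_a-c_i\Bigr|\le\eta\qquad\text{for all }i\in[d].
\]
\end{definition}

\begin{lemma}\label{lem:span}
In polynomial time one can compute an inverse-polynomial $\eta>0$ and a span system whose targets have polynomially bounded entries, with $c_i=e_i$ for $i\in[8]$, such that the following hold.
\begin{enumerate}[(a)]
\item If $\varphi$ is satisfiable, then for every $\eta'>0$ there is an $\eta'$-solution in which $W$ is nonnegative.
\item If $(V,W)$ is an $\eta$-solution, then $\varphi$ is satisfiable. Moreover, four specified entries $w_1,\dots,w_4$ of $W$ satisfy
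\begin{equation}\label{eq:ratio}
0<\Bigl|\frac{w_1w_2}{w_3w_4}-\frac{t-1}{t}\Bigr|\le2^{-2^m}.
\end{equation}
\end{enumerate}
\end{lemma}

The first three coordinates of the vectors form a configuration in the projective plane, whose collinearities encode $\Sigma$. The other five coordinates are tiny \emph{heights}. Three such vectors can span a direction close to a height axis only if their failure to be collinear is much smaller than their heights. Further tests force all heights to be much smaller than $|\Delta|$. Tests of precision $\eta$ thus enforce $\Sigma$ to doubly exponential precision.

In a fully connected network the sets $A_i$ cannot be wired in. We impose them through the data. For each test we place samples on a line, along which every neuron outside $A_i$ is needed for a breakpoint of its own.

\begin{lemma}\label{lem:fc}
In polynomial time one can compute a dataset with polynomially bounded integer entries and an inverse-polynomial $\eta_0>0$ such that the following hold for the fully connected ReLU network with $n$ hidden neurons and eight outputs. If $\varphi$ is satisfiable, the data can be fitted to any positive error. If every sample can be fitted simultaneously to within $\eta_0$, then $\varphi$ is satisfiable.
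\end{lemma}

Theorem~\ref{thm:fc} follows by scaling the labels. The proofs are in Appendix~\ref{sec:proofs3}.

\section{Computational Complexity of Weak Training}\label{sec:weak}

We now turn the inverse-polynomial gap of Lemma~\ref{lem:span} into the gap between perfect prediction and guessing. Let $S=[\,I_8\mid S'\,]$ be the matrix with columns $c_1,\dots,c_d$. Let $J$ be the least power of two with $J\ge56/\eps$, and let $M$ be a power of two fixed in Lemma~\ref{lem:decor}.

\paragraph{The network.}
There are $d$ data inputs $x_1,\dots,x_d$ and $J$ selector inputs. The first layer has a neuron for each $a\in\mathcal N$, which reads those $x_i$ with $a\in A_i$. The second layer has eight neurons, each reading the whole first layer, and we denote its output by $\Phi(x)\in\R^8$. The rest of the network, called the \emph{head}, reads only $\Phi(x)$ and the selectors. We call the first-layer weight matrix $W$ \emph{valid} if $(V,W)$ is an $\eta$-solution for some $V$.

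\paragraph{The samples.}
For $w=(s,\zeta)\in\R^8\times\R^{d-8}$ put $Lw=(s-S'\zeta,\zeta)$, so that $SLw=s$. Let $\chi$ be the function of period $1$ that equals $1$ on $[0,\frac14)$, equals $-1$ on $[\frac12,\frac34)$, and vanishes on the rest of $[0,1)$. Let $a_j=(1,j,\dots,j^7)$. Every sample has
\begin{equation}\label{eq:sample}
\text{input }(Lw,e_j)\quad\text{and label}\quad\chi(Ma_j\cdot s)\neq0,\qquad j\in[J].
\end{equation}

If $W$ is not valid, then at each point and for most $j$ there is a direction along which $\Phi$ is stationary while the label oscillates rapidly. No head can then predict the label.

\begin{lemma}\label{lem:decor}
There is a computable $M$, polynomially bounded for piecewise-linear $\sigma$ and of polynomial bit-length for Pfaffian $\sigma$, with the following property. If $W$ is not valid, then for every translate $\mathcal Q$ of $[0,1]^d$ and all Borel functions $g_j:\R^8\to[-1,1]$,
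\[
\frac1J\sum_{j=1}^J\Bigl|\int_{\mathcal Q}g_j(\Phi(Lw))\,\chi(Ma_j\cdot s)\,dw\Bigr|\le\frac\eps4 .
\]
\end{lemma}

The choice of $M$ does not depend on the head, so we may now choose a head that is large enough to compute the labels.

\begin{lemma}\label{lem:head}
One can construct a head of polynomial size such that the following hold when $\varphi$ is satisfiable. For piecewise-linear $\sigma$, the head has one hidden layer and any finite set of samples~\eqref{eq:sample} can be fitted exactly. For Pfaffian $\sigma$, all samples with $w\in[0,1]^d$ can be fitted simultaneously to within $\eps$. For polynomial $\sigma$ this is possible with parameters in $[-1,1]$, even after the data inputs are divided by a polynomial factor.
\end{lemma}

It remains to replace the integral by a dataset.

\begin{lemma}\label{lem:data}
In polynomial time one can compute a dataset of samples~\eqref{eq:sample} on which accuracy above $1/2+\eps$ implies that $W$ is valid. For piecewise-linear $\sigma$ the algorithm is deterministic. For Pfaffian $\sigma$ it succeeds with probability at least $2/3$ and uses only $w\in[0,1]^d$.
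\end{lemma}

Appendix~\ref{sec:proofs4} proves these lemmas and deduces Theorems~\ref{thm:weak}, \ref{thm:bits} and~\ref{thm:bounded}.

\appendix

\section{Deferred Proofs from Section~\ref{sec:fit}}\label{sec:proofs3}

\subsubsection*{Proof of Lemma~\ref{lem:normal}}
\begin{proof}
\emph{Homogenization.}
Let $u$ consist of an unknown $u_0$ and of unknowns $u_i,u_i'$ for each variable $x_i$ of $\varphi$. Replace the three types of constraints by the quadratic forms
\[
u_0(u_i-u_0),\qquad u_0(u_i+u_j-u_k),\qquad u_iu_j-u_0^2,
\]
and add the form $(2u_i-u_0)(2u_0-u_i)-(u_i')^2$ for every $i$. Call these forms $q_l$. The added forms force $u=0$ when $u_0=0$, and force $u_i/u_0\in[1/2,2]$ otherwise. So the $q_l$ have a common nonzero root if and only if $\varphi$ is satisfiable. If they have none, the set $\{(u,y):|u|^2=1,\ y\sum_lq_l(u)^2=1\}$ is bounded. Theorem~\ref{thm:ball} then gives
\begin{equation}\label{eq:sep}
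\max_l|q_l(u)|\ge2^{-2^{m_0}}|u|^2\quad\text{for all }u,
\end{equation}
where $m_0$ is a fixed polynomial in $|\varphi|$.

\emph{A system near the origin.}
We build a system $\Sigma_0$ of additions $x+y=z$ and multiplications $xy=z$. Compute each $q_l(u)$, and also $t_0=|u|^2$, by adding and subtracting products of two coordinates of $u$ one at a time, with a fresh variable for each product and each partial sum. For the variable $q$ holding $q_l(u)$, add the equation $q+q=q$. Let $E$ be the number of equations so far. Increase $m$ if necessary so that $E2^{-2^m}<2^{-2^{m_0}}$. Add the equations $t_it_i=t_{i+1}$ for $0\le i<m$.

If $\varphi$ is satisfiable, scaling down a nonzero root $u$ gives solutions of $\Sigma_0$ with $t_m>0$ arbitrarily close to the origin.

Conversely, suppose that all variables have absolute value at most $1/8$, that $t_m\ne0$, and that all equations hold up to $|t_m|/2$. Whenever $|t_{i+1}|\ge|t_m|$ we have $t_i^2\ge|t_{i+1}|/2$, and so $|t_{i+1}|\le2t_i^2\le|t_i|$. By downward induction this holds for every $i$. Hence $2|t_m|\le(2|t_0|)^{2^m}$, which gives
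\begin{equation}\label{eq:tm}
|t_m|\le2^{-2^m}|t_0|.
\end{equation}
The numbers $t_0-|u|^2$ and $q_l(u)$ are signed sums of at most $E$ errors, so they have absolute value at most $E|t_m|/2$. With~\eqref{eq:tm} we get $|u|^2\ge|t_0|/2>0$, and then $|q_l(u)|\le E2^{-2^m}|u|^2$. This violates~\eqref{eq:sep}, so $\varphi$ is satisfiable.

\emph{Moving the origin.}
We assign distinct integers $a\ge2$, called offsets, to occurrences of variables. If $a$ is an offset of $x$, then $z_a$ stands for $x+a$.

Let $B\ge2$ exceed the number of multiplications. For the $i$-th multiplication $xy=z$, put $a=B+i$ and $b=2B+i$. Using $a+b$ new additions, compute a new variable $z'=z+bx+ay$. The multiplication is then equivalent to $(x+a)(y+b)=z'+ab$. Give $x,y,z'$ the offsets $a,b,ab$, and put $z_az_b=z_{ab}$ in $\Sigma$.

Next let $B'$ exceed all offsets so far and the number of additions, old and new. For the $i$-th addition $x+y=z$, put $a=B'+i$ and $b=2B'+i$. Give $x,y,z$ the offsets $a,b,a+b$, and put $z_a+z_b=z_{a+b}$ in $\Sigma$.

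All offsets are distinct, and the largest one, $K$, is polynomially bounded. Add the equations $z_{-i}+z_1=z_{1-i}$ for $i\in[K]$. Whenever $a>a'$ are offsets of the same variable, add $z_a+z_{a'-a}=z_{a'}$. Let $t$ be an offset of $t_m$.

Part (a) is now immediate, with $\Delta=t_m$ and with $z_a=a$ for unused indices. For (b), give each variable of $\Sigma_0$ and each new variable the value $z_a-a$ for one of its offsets $a$, using $t$ for $t_m$. We have $|z_{-i}+i|\le K\gamma|\Delta|$. Therefore $|t_m-\Delta|\le K\gamma|\Delta|$, and different offsets of a variable give values that agree up to $(K+1)\gamma|\Delta|$. It follows that $\Sigma_0$ holds up to $\Os(\gamma|\Delta|)$. For a small enough inverse-polynomial $\gamma$, we have $|t_m|\ge|\Delta|/2$ and these errors are at most $|t_m|/2$. The converse above and~\eqref{eq:tm} finish the proof.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:span}}
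\begin{proof}
We identify $\R^3$ with the first three coordinates of $\R^8$. These coordinates form the \emph{planar part} of a vector, and the other five form its \emph{height}. Three vectors in $\R^3$ are \emph{collinear} if their determinant vanishes.

\paragraph{The configuration.}
The \emph{ordinary points} are
\[
X=(1,0,0),\quad Y=(0,1,0),\quad Z=(1,1,0),\quad P_{a,b}=(a,b,1)\quad(|a|,|b|\le K).
\]
Write $O=P_{0,0}$, $U=P_{1,1}$, $T=P_{t,0}$ and $T'=P_{0,-t}$. The \emph{listed triples} are:
\begin{itemize}
\item $(X,Y,Z)$, $(O,U,Z)$, and $(O,U,P_{a,a})$ for $a\ne0,1$;
\item $(Y,P_{a,a},P_{a,b})$ and $(X,P_{b,b},P_{a,b})$ for $a\ne b$;
\item $(Z,P_{a,0},P_{c,b})$ for each equation $z_a+z_b=z_c$ of $\Sigma$;
\item $(O,P_{1,a},P_{b,c})$ for each equation $z_az_b=z_c$ of $\Sigma$.
\end{itemize}
Each consists of three distinct collinear points, and so does $(Z,T,T')$. Suppose that every $P_{a,b}$ is moved to $(z_a,z_b,1)$. Then the triples in the first two items stay collinear. Those in the last two items have determinants $z_c-z_a-z_b$ and $z_c-z_az_b$. The triple $(Z,T,T')$ has determinant $-\Delta$.

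Choose four more integer vectors $F_1,F_2,F_3,Q$ of polynomial size with two properties. First, no collinear triple of distinct points contains any of the four. Second, every ordinary point $P$ is a combination $\sum_i\beta_i(P)F_i$ with all $\beta_i(P)>0$. To find them, work in the plane $p_1+p_2+(2K+1)p_3=1$ with coordinates $(p_2,p_3)$. The rays through the ordinary points meet this plane inside $[-K,K]^2$. Take $F_1,F_2,F_3$ near the corners of a large triangle around this square. Pick each of the four points in turn from an integer grid of polynomial size, avoiding the lines through pairs of earlier points. Put $b_i(P)=|\det(F_1,F_2,F_3)|\,\beta_i(P)$, which is a positive integer.

\paragraph{The tests.}
The set $\mathcal N$ contains two copies $P^+,P^-$ of each ordinary point and of each $F_i$. The \emph{nominal vector} of $a=P^\pm$ is $\bar a=\pm P$. Number the ordinary points $P_1,\dots,P_r$, starting with $P_1=T$ and $P_2=U$. In the table, $P$ ranges over the ordinary points.
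\begin{center}\small
\begin{tabular}{@{}cll@{}}
\toprule
Type & Set & Target\\
\midrule
0 & $\{a\}$ for $a\in\mathcal N$ & $\bar a$\\
1 & $\{P^+,P^-\}$ & $e_5$\\
1 & $\{F_i^+,F_i^-\}$ & $e_{5+i}$\\
2 & $\{F_1^-,F_2^-,F_3^-,P^+\}$ & $e_4$\\
3 & $\{F_1^+,F_2^+,F_3^+,P^-\}$ for $P\neq T$ & $\sum_ib_i(P)e_{5+i}$\\
3 & $\{F_1^+,F_2^+,F_3^+,T^-\}$ & $-e_4$\\
4 & one copy of each point of a listed triple & $e_4$\\
5 & one copy of each of $Z,T,T'$ & $Q$\\
\bottomrule
\end{tabular}
\end{center}
For type 4, take the linear dependency of the triple in which the lowest-numbered point has coefficient $1$. The sign of each coefficient selects the copy. For type 5, the copies of $Z,T,T'$ are selected by the signs of $-\det(Q,T,T')$, $-\det(Z,Q,T')$ and $-\det(Z,T,Q)$, respectively. Each of $e_1,\dots,e_8$ occurs as a target, so we can order the tests as required.

\paragraph{Proof of (a).}
Take a solution of $\Sigma$ with $\Delta>0$ near the trivial one, and let $p_P$ be the moved position of $P$. For small $\lambda>0$, put $g_T=\lambda$ and $g_{P_i}=\lambda^{i+1}$ for $i\ge2$, and set
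\begin{align*}
v_{P^+}&=p_P+g_Pe_4,& v_{P^-}&=-v_{P^+}+\lambda^{r+2}e_5,\\
v_{F_i^+}&=F_i+\lambda^2e_{5+i},& v_{F_i^-}&=-F_i.
\end{align*}
In each test of types 1--4, the planar parts have a dependency with positive coefficients. The same combination of the full vectors is a pure height. Consider its leading term as $\lambda\to0$. For types 1, 2 and 4, and for type 3 with $P=T$, this term is a positive multiple of the target. For type 3 with $P\ne T$, it is a positive multiple of $\sum_i\beta_i(p_P)e_{5+i}$. In type 5, Cramer's rule and $\Delta>0$ express $Q$ as a positive combination of the planar parts, and the height of this combination tends to zero with $\lambda$. Now take the solution close enough to the trivial one, and then take $\lambda$ small enough. After positive rescaling of the coefficients, all errors are at most $\eta'$, including those of type 0.

\paragraph{Proof of (b).}
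The polynomials hidden in $\Os$ below do not depend on $\eta$ or on the solution. The argument has a bounded number of steps, so one small inverse-polynomial $\eta$ makes all of them valid. We repeatedly use a consequence of Cramer's rule: independent integer vectors of polynomial size in $\R^8$ remain independent under perturbations of size $\Os(\eta)$, and the coefficients of any combination $y$ of the perturbed vectors are $\Os(|y|)$.

By the tests of type 0, we can rescale the $v_a$ so that $|v_a-\bar a|\le\eta$. Apply the linear map that sends $v_{F_i^-}$ to $-F_i$ and fixes $e_4,\dots,e_8$. This map is $I+\Os(\eta)$. So now $v_a=\bar a+\Os(\eta)$, every test holds up to $\Os(\eta)$, and each $v_{F_i^-}$ has height zero. Write $v_a=(p_a,h_a)$ for the planar part and the height. Within a given test, we denote the coefficients by $\alpha_a$ and put $\alpha=\max_a|\alpha_a|$.

\begin{claim}\label{clm:coef}
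In every test $(A,c)$ of types 1--5, we have $1/\alpha=\Os(\eta)$ and $\alpha=\Os(|\alpha_a|)$ for all $a\in A$.
\end{claim}
\begin{proof}
The nominal vectors of $A$ form a minimal dependent set, and $c$ is outside their span. Take an integer vector of polynomial size that is orthogonal to them but not to $c$. Its inner product with the test gives $1=\Os(\eta(1+\alpha))$, which is the first bound. The nominal vectors other than $\bar a$ are independent, so $\alpha=\Os(1+|\alpha_a|)$. The second bound follows from this and the first.
\end{proof}

\emph{Step 1: the height of $T$ dominates.}
In a test of type 1 with target $e$, the coefficients are large and the planar parts nearly cancel. So the ratio of the two coefficients is $1+\Os(\eta)$. Dividing by the coefficient of the negative copy gives
\begin{equation}\label{eq:pair}
v_{P^-}=-\kappa_Pv_{P^+}+d_P\bigl(e+\Os(\eta)\bigr),\qquad\kappa_P=1+\Os(\eta),
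\end{equation}
for a scalar $d_P$. This also applies to the $F_i$, for which it gives $h_{F_i^+}=d_{F_i}(e_{5+i}+\Os(\eta))$. For ordinary $P$, the test of type 2 gives $h_{P^+}=g_P(e_4+\Os(\eta))$ for a scalar $g_P\ne0$. The height of the combination in the test of type 3 is therefore
\[
\sum_{i=1}^3\alpha_{F_i^+}d_{F_i}\tilde e_{5+i}-\alpha_{P^-}g_P\tilde e_4+\alpha_{P^-}d_P\tilde e_5,\qquad\tilde e_k=e_k+\Os(\eta).
\]
So these five coefficients equal the corresponding coordinates of the target up to $\Os(\eta)$. By Claim~\ref{clm:coef}, the tests with $P\ne T$ give $g_P,d_P=\Os(\eta|d_{F_1}|)$. The test with $P=T$ gives $d_T,d_{F_i}=\Os(\eta|g_T|)$. Put
\[
\mu=|g_T|>0,\qquad\delta=\eta\mu.
\]
Then $|h_{T^\pm}|=\mu(1+\Os(\eta))$, while all other heights and all $d_P$ are $\Os(\delta)$.

\emph{Step 2: listed triples are nearly collinear.}
Write $p_P=p_{P^+}$. In a test of type 4, the combination has height of norm at least $1/2$, so $1/\alpha\le12\mu$. Its planar part is $\Os(\eta)=\Os(\alpha\delta)$. Eliminating negative copies by~\eqref{eq:pair} gives
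\begin{equation}\label{eq:dep}
\sum_P\alpha'_Pp_P=\Os(\alpha\delta),
\end{equation}
where $\alpha'_P$ is $\alpha_{P^+}$ or $-\kappa_P\alpha_{P^-}$. Hence every listed triple has determinant $\Os(\delta)$.

\emph{Step 3: the triple $(Z,T,T')$ is much less collinear.}
Let $\Delta'=\det(p_Z,p_T,p_{T'})$. In the test of type 5, let $\alpha_T$ be the coefficient of the copy of $T$. The target has height zero, so $|\alpha_T|\mu=\Os(\eta)+\Os(\alpha\delta)$. By Claim~\ref{clm:coef} the last term is $\Os(\eta|\alpha_T|\mu)$. Thus $|\alpha_T|\mu=\Os(\eta)$. The planar part of the test now reads $\sum_P\alpha_P'p_P=Q+\Os(\eta)$. Apply $\det(p_Z,\cdot,p_{T'})$ to it. Since $\det(Z,Q,T')$ is a nonzero integer, we get $|\alpha_T\Delta'|\ge1/3$. Therefore
\begin{equation}\label{eq:small}
\Delta'\neq0,\qquad\delta=\Os(\eta^2|\Delta'|).
\end{equation}

\emph{Step 4: decoding.}
Apply a linear map $I+\Os(\eta)$ to $\R^3$ and rescale each $p_P$ by a factor $1+\Os(\eta)$, so that $p_X,p_Y,p_O,p_U$ equal $X,Y,O,U$, the first coordinate of $p_Z$ is $1$, and the last coordinate of each $p_{P_{a,b}}$ is $1$. Determinants change by factors $1+\Os(\eta)$. Let $z_a=a+\Os(\eta)$ be the first coordinate of $p_{P_{a,a}}$. In particular $z_0=0$ and $z_1=1$. The first two items in the list of triples give, in turn,
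\[
p_Z=Z+\Os(\delta),\quad p_{P_{a,a}}=(z_a,z_a,1)+\Os(\delta),\quad p_{P_{a,b}}=(z_a,z_b,1)+\Os(\delta).
\]
The last two items then show that $\Sigma$ holds up to $\Os(\delta)$. Also $\Delta=-\Delta'(1+\Os(\eta))+\Os(\delta)$. By~\eqref{eq:small}, $\Delta\ne0$ and $\delta=\Os(\eta^2|\Delta|)$. Lemma~\ref{lem:normal}(b) applies, so $\varphi$ is satisfiable.

\emph{Step 5: the four entries.}
The triples $(O,U,P_{t,t})$ and $(O,U,Z)$ have dependencies $U-\frac{t-1}tO-\frac1tP_{t,t}=0$ and $U-O-Z=0$. So both of their tests use $U^+$ and $O^-$. Write~\eqref{eq:dep} for these tests in the coordinates of Step 4, and read off the first and third coordinates. With Claim~\ref{clm:coef}, this gives $\alpha'_O/\alpha'_U=-(1-1/z_t)+\Os(\delta)$ in the first test and $\alpha'_O/\alpha'_U=-1+\Os(\delta)$ in the second. Each of our rescalings multiplied a whole row of $W$ by one factor. The quotient of the two ratios is therefore the same for the original entries of $W$:
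\[
\frac{w_1w_2}{w_3w_4}=1-\frac1{z_t}+\Os(\delta)=\frac{t-1}t+\frac{z_t-t}{tz_t}+\Os(\eta^2|\Delta|).
\]
Since $|\Delta|/2\le|z_t-t|\le2^{-2^m}$, this proves~\eqref{eq:ratio}.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:fc}}
\begin{proof}
We use the span system just constructed, decreasing $\eta$ by a polynomial factor if necessary, and put $\eta_0=\eta/4$.

\paragraph{The dataset.}
We form lists of vectors, and call the entries \emph{jobs}. The base list has the $n$ jobs $\bar a$, $a\in\mathcal N$. Each test $(A,c)$ of types 1--5 has its own list, consisting of $c$ and of $\bar a$ for all $a\notin A$. If list number $\ell$ is $y_1,\dots,y_k$, it contributes the samples with
\[
\text{input }(e_\ell,\tau e_\ell)\quad\text{and label}\quad\sum_{i=1}^ky_i\relu(\tau-2i+1),\qquad\tau=0,1,\dots,2k.
\]
Different lists use disjoint input coordinates. So the preactivation of a neuron is an affine function of $\tau$ on each list, and these functions can be chosen independently.

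Suppose that $\varphi$ is satisfiable, and take an $\eta'$-solution with $W\ge0$. Give neuron $a$ the output weights $v_a$. On each list, $a$ belongs to the test of exactly one job $y_i$, say with coefficient $\alpha\ge0$. Give it the preactivation $\alpha(\tau-2i+1)$ there. All errors tend to zero with $\eta'$.

\paragraph{Assigning neurons to jobs.}
Now suppose that some network fits every sample to within $\eta/4$. On a given list, the second difference of the labels at $\tau=2i-1$ is $y_i$. The second difference of a hidden neuron at this point is nonnegative. It is positive only if the neuron has its breakpoint in the open interval $(2i-2,2i)$, and when it is positive we say that the neuron \emph{serves} job $i$. Thus each neuron serves at most one job per list. Each job is within $\eta$ of a positive combination of the output vectors of the neurons serving it.

Every job needs at least one neuron. So the base list matches the $n$ neurons with $\mathcal N$, and after positive rescaling their output vectors satisfy $|v_a-\bar a|\le\eta$. The nominal vectors span distinct rays. Hence, on any list, if the job $\bar a$ is served by only one neuron, that neuron is $a$.

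Consider the list of a test $(A,c)$, and let $B$ be the set of neurons serving $c$. For each $a\in B\setminus A$, the job $\bar a$ needs at least two neurons. Counting neurons gives $|B|+(n-|A|)+|B\setminus A|\le n$, that is,
\begin{equation}\label{eq:count}
|B|+|B\setminus A|\le|A|.
\end{equation}
We claim that $B\subseteq A$. This yields an $\eta$-solution, and Lemma~\ref{lem:span}(b) then completes the proof.

Suppose that $B\not\subseteq A$. For a test of type 1, \eqref{eq:count} gives $|B|\le1$. This is impossible, because no multiple of a single $v_a$ is close to a unit height vector. So all tests of type 1 hold. In particular, $v_{P^+}$ and $v_{P^-}$ span the same plane as $v_{P^+}$ and a vector within $\eta$ of one of $e_5,\dots,e_8$.

For the other types, \eqref{eq:count} leaves two cases. Either $|B|\le2$, or $|B|=3$, $|A|=4$ and $|A\cap B|=2$. In the second case $B$ contains a copy of some $F_i$. In both cases the distinct points with a copy in $B$ are linearly independent, and at most one of them has both copies in $B$. Let $\mathcal B$ consist of these points, together with the relevant vector among $e_5,\dots,e_8$ if some point has both copies in $B$. Then $\mathcal B$ is an independent set of integer vectors, and the span of $\{v_a:a\in B\}$ has a basis within $\eta$ of $\mathcal B$.

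The target $c$ is not in the span of $\mathcal B$. For types 2--4, this is because its height is $\pm e_4$ or has three nonzero coordinates. For type 5, it is because $|B|\le2$ and $Q$ is not collinear with any two other points. So $c$ has inverse-polynomial distance from the span of $\{v_a:a\in B\}$, uniformly for small $\eta$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fc}]
Apply Lemma~\ref{lem:fc} with $m=1$, and let $q$ be the number of samples. Multiply all labels by $\lceil\sqrt q/\eta_0\rceil$. If $\varphi$ is satisfiable, the infimum of the loss is zero. Otherwise every network errs by more than $\sqrt q$ on some sample, so its mean squared loss is at least $1$. Theorem~\ref{thm:inv} gives hardness. Membership holds because the existence of weights with loss below $1$ is an existential sentence.
\end{proof}

\section{Deferred Proofs from Section~\ref{sec:weak}}\label{sec:proofs4}

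We first record two bounds that hold for all values of the parameters.

For piecewise-linear $\sigma$, regard the pieces as half-open intervals. The \emph{pattern} at an input records the piece used by each hidden neuron and the sign of the output. Restrict a network of size $n_1$ to a polynomial curve of degree $D$. On an interval where the pattern of the earlier layers is constant, the preactivations of the next layer are polynomials of degree at most $D$. They split the interval into $O(Dn_1)$ parts. So at constant depth, the curve splits into $\poly(D,n_1)$ intervals of constant pattern.

For Pfaffian $\sigma$, restrict a network of size $n_1$ to a line. Compose the chain of $\sigma$ with each preactivation, in topological order. This gives a single chain of length $O(n_1)$ and degree $2^{O(n_1)}$. The neuron values and the values of $\sigma'$ at the preactivations are polynomials of degree $2^{O(n_1)}$ in the line parameter and this chain. By Theorem~\ref{thm:khov}, a polynomial of bounded degree in these quantities and their derivatives is identically zero or has at most $2^{\poly(n_1)}$ zeros.

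\subsubsection*{Proof of Lemma~\ref{lem:decor}}
\begin{proof}
Let $\Psi(w)=\Phi(Lw)$ and
\[
C(w)=D_2(w)\,W_2\,D_1(w)\,WL.
\]
Here $W_2$ is the second-layer weight matrix, and the diagonal matrices $D_1,D_2$ hold the values of $\sigma'$ in the two layers. In the piecewise-linear case we use the slope of the current piece. The map $\Psi$ is locally Lipschitz, and its Jacobian equals $C$ almost everywhere. Let $\Pi(w)$ be the orthogonal projection onto $\ker C(w)$.

\paragraph{The kernel has bounded variation.}
We claim that on every line, after discarding finitely many points, $\Pi$ has total variation at most a number $\Lambda$ that depends only on the first two layers of the architecture. For piecewise-linear $\sigma$, the matrix $C$ is constant on each of polynomially many intervals, so $\Lambda$ is polynomial. For Pfaffian $\sigma$, let $C_0$ be a largest set of rows of $C$ that is independent somewhere on the line. Away from the zeros of $\det(C_0C_0^\top)$ we have $\Pi=I-C_0^\top(C_0C_0^\top)^{-1}C_0$. Since $C_0$ has at most eight rows, each entry of $\Pi$ is a quotient $p/q$ of polynomials of bounded degree in the entries of $C$, with $q=\det(C_0C_0^\top)$. The entry lies in $[-1,1]$. It is constant, or monotone between consecutive zeros of $q$ and $p'q-pq'$. So $\Lambda$ is exponential in a polynomial.

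\paragraph{At most seven labels are exposed.}
Put $\omega_j=(a_j,0)\in\R^d$. For $\rho>0$, call $j$ \emph{exposed} at $w$ if $|\Pi(w)\omega_j|<\rho$. This means that $\omega_j$ is within $\rho$ of the row space of $C(w)$. Suppose that eight indices are exposed at $w$, and let $\mathcal A$ be the Vandermonde matrix with the corresponding rows $a_j$. Then $\Gamma C(w)=\mathcal A[\,I_8\mid0\,]+E$ for some matrices $\Gamma,E$ with $\|E\|\le3\rho$. Since $[\,I_8\mid0\,]L^{-1}=S$, the matrix $V=\mathcal A^{-1}\Gamma D_2W_2D_1$ satisfies
\[
VW=S+\mathcal A^{-1}EL^{-1}.
\]
Both $\|\mathcal A^{-1}\|$ and $\|L^{-1}\|$ are polynomially bounded. Fix an inverse-polynomial $\rho$ for which the last term always has norm at most $\eta$. As $W$ is not valid, at most seven indices are exposed at any point.

\paragraph{Integration by parts.}
Fix $j$ and drop it from the notation. We may assume that $g$ is smooth, by approximating it in $L^1$ of the image of Lebesgue measure on $\mathcal Q$ under $\Psi$. Define
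\[
\xi(w)=\frac{\Pi(w)\omega}{\max\{|\Pi(w)\omega|^2,\rho^2\}},\qquad
h(w)=g(\Psi(w))\int_0^{\omega\cdot w}\chi(Mu)\,du .
\]
The function $h$ is Lipschitz on $\mathcal Q$, and $|h|\le1/M$. Since $\xi\in\ker C$, almost everywhere we have
\[
\xi\cdot\nabla h=(\xi\cdot\omega)\,g(\Psi(w))\,\chi(M\omega\cdot w).
\]
The factor $\xi\cdot\omega$ lies in $[0,1]$, and it equals $1$ wherever $j$ is not exposed. So the $j$-th integral in the lemma differs from $\int_{\mathcal Q}\xi\cdot\nabla h$ by at most the volume of the subset of $\mathcal Q$ where $j$ is exposed. These volumes sum to at most $7$.

We have $|\xi|\le1/\rho$. The map $v\mapsto v/\max\{|v|^2,\rho^2\}$ is $\rho^{-2}$-Lipschitz, so $\xi$ has variation at most $\Lambda|\omega|/\rho^2$ on each line. Integrate $\xi_i\,\partial_ih$ by parts along each segment in direction $e_i$, and sum over $i$. This gives
\[
\Bigl|\int_{\mathcal Q}\xi\cdot\nabla h\Bigr|\le\frac dM\Bigl(\frac2\rho+\frac{\Lambda|\omega|}{\rho^2}\Bigr).
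\]
Choose $M$ so that this is at most $\eps/8$ for every $j$. Since $7/J\le\eps/8$, the lemma follows.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:head}}
\begin{proof}
By Lemma~\ref{lem:span}(a), we can make $VWx$ arbitrarily close to $Sx=s$ on any bounded set of inputs $x=Lw$. Write $o_1,\dots,o_J$ for the selector inputs.

\paragraph{Piecewise-linear activations.}
Scale and shift the first two layers so that, on the samples, they stay within one piece of nonzero slope. Then $\hat s=VWx$ is an affine function of $\Phi(x)$.

Choose a continuous piecewise-linear $\psi$ that vanishes on $(-\infty,-1]$ and that equals $\pm1$ on a neighborhood of each $u\in[0,8J^7]$ with $\chi(Mu)=\pm1$. It can be taken to be a linear combination of $O(MJ^7)$ functions $\relu(u-b)$. For samples with $s\in[0,1]^8$, and for $\hat s$ close enough to $s$, the sum
\[
\sum_{j=1}^J\psi\bigl(a_j\cdot\hat s-(8J^7+2)(1-o_j)\bigr)
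\]
equals the label. Here and throughout, samples~\eqref{eq:sample} are taken with $s\in[0,1]^8$; only $\zeta$ is unrestricted. On a bounded interval, $\relu$ is an affine combination of two $\sigma$-neurons, one operating near a breakpoint and one inside a piece of nonzero slope. So one hidden layer of $O(MJ^8)$ neurons suffices.

\paragraph{Pfaffian activations.}
Fix $b\in(-\frac12,\frac12)$ with $\sigma'(b)\sigma''(b)\neq0$. Let the first layer compute $y=\sigma(b+\lambda Wx)$ coordinatewise, and put
\begin{equation}\label{eq:body}
\Phi=\sigma\Bigl(b+\frac{\lambda}{\sigma'(b)}V\bigl(y-\sigma(b)\bigr)\Bigr),\qquad
\hat s=\frac{\Phi-\sigma(b)}{\lambda^2\sigma'(b)} .
\end{equation}
By Taylor's formula, $\hat s\to VWx$ uniformly on bounded sets as $\lambda\to0$. So we can ensure that $u=\sum_jo_j(a_j\cdot\hat s)$ is within $1/(200M)$ of the selected value $a_j\cdot s$.

We next describe an arithmetic circuit with real constants that computes the label from $u$. Let $\phi=2\pi(Mu+\frac18)$. On every sample, the label times $\sin\phi$ is at least $0.68$. For a suitable $k=O(\log(MJ))$, the imaginary part of $(1+i\phi/2^k)^{2^k}$ is within $0.01$ of $\sin\phi$, and it is computed by $k$ complex squarings. Now iterate the odd map $z\mapsto(3z-z^3)/2$. Since $1-(3z-z^3)/2=(1-z)^2(2+z)/2$, this map preserves $[0.6,1.1]$ and multiplies the distance to $1$ there by at most $0.62$. After $O(\log(1/\eps))$ iterations, the result is within $\eps/2$ of the label.

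This circuit has polynomial size, and by polarization its only non-affine gates may be taken to be squarings. Let the head be a sequence of neurons, each reading $\Phi$, the selectors and all earlier head neurons. As $\lambda'\to0$,
\[
\frac{\sigma(b+\lambda'z)+\sigma(b-\lambda'z)-2\sigma(b)}{\lambda'^2\sigma''(b)}\longrightarrow z^2
\]
uniformly on bounded sets. So two neurons per squaring approximate the circuit to within $\eps/2$.

\paragraph{Polynomial activations with bounded parameters.}
The construction needs an $\eta'$-solution only for some $\eta'$ of polynomial bit-length. By Theorem~\ref{thm:ball}, there is one whose entries are at most $R=2^{2^{\poly}}$. The Taylor error in~\eqref{eq:body} is then $\Os(\lambda R^{O(1)})$. So $\lambda=2^{-2^{k'}}$ suffices for a polynomial $k'$. For large enough $k'$, all parameters of the first two layers lie in $[-1,1]$, even if the first-layer weights are multiplied by a polynomial factor.

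Every constant in the circuit, including $1/\lambda^2$, is a number in $[-1,1]$ times a number obtained from $2$ by polynomially many squarings. So we may assume that the gates are the constant $1$, sums of two distinct gates, multiplications by constants in $[-1,1]$, and squarings.

Let $\nu=\deg\sigma$. The shifts $\sigma(z+i/\nu)$ for $0\le i\le\nu$ span the polynomials of degree at most $\nu$. (This is the basis property proved in~\cite{DM} for their multiplication gadget, applied to $\sigma(z/\nu)$.) By repeating terms, each of $1$, $z$ and $z^2$ is a sum of $O(1)$ terms $c\,\sigma(z+b')$ with $|c|,|b'|\le1$. Inductively, we represent each gate exactly as a combination of $O(1)$ neurons of its own, with coefficients in $[-1,1]$. These coefficients, possibly multiplied by a constant in $[-1,1]$, are the incoming weights of the neurons of later gates. This gives a head of polynomial size with all parameters in $[-1,1]$.
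\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:data}}
\begin{proof}
Fix any $\theta$ whose matrix $W$ is not valid, and put
\[
H(j,w)=\sgn f_\theta(Lw,e_j)\cdot\chi(Ma_j\cdot s).
\]
By Lemma~\ref{lem:decor}, the mean of $H$ over $[J]\times\mathcal Q$ is at most $\eps/4$ for every translate $\mathcal Q$ of $[0,1]^d$.

On each axis-parallel unit segment, $H(j,\cdot)$ is piecewise constant with at most $B$ pieces. By the bounds at the start of this appendix, $B$ is polynomial for piecewise-linear $\sigma$ and has polynomial bit-length for Pfaffian $\sigma$. Let $N$ be the least power of two with $N\ge\max\{4M,8dB/\eps\}$, and let $G=\{0,\frac1N,\dots,\frac{N-1}N\}$. Replacing the uniform distribution on $[0,1]$ in one coordinate by the uniform distribution on $G$ changes the mean of $H$ by at most $2B/N$. Doing so in any number of coordinates changes it by at most $\eps/4$.

The first coordinate of $a_j$ is $1$, and $4M$ divides $N$. Hence, for any fixed values of the other coordinates, exactly half of the values $s_1\in G$ give a nonzero label. Discarding the zero labels therefore doubles the mean of $H$. So the accuracy on the remaining samples equals $1/2$ plus the mean of $H$ before discarding.

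\paragraph{Pfaffian activations.}
On the points of $[J]\times G^d$ with nonzero label, $\theta$ has accuracy at most $1/2+\eps/2$. We can sample these points uniformly: draw a point of $[J]\times G^d$, and if its label is zero, shift $s_1$ by $1/(4M)$ modulo $1$. Theorem~\ref{thm:vc} now gives the dataset.

\paragraph{Piecewise-linear activations.}
The grid $G^8$ has polynomial size, so only $\zeta$ remains to be handled. Let $D=d-8$. For an integer $R$ to be chosen, put
\[
\zeta(\tau)=K_0\,(\tau,\tau^2,\dots,\tau^D),\qquad K_0=(D+1)(R+1)^D+1.
\]
The dataset consists of all samples with $j\in[J]$, $s\in G^8$, $\zeta\in\{\zeta(1),\dots,\zeta(R)\}$ and nonzero label.

We claim that a nonconstant affine function $\ell(\zeta)=c\cdot\zeta+c_0$ has a zero in at most $D$ of the cubes $\zeta(\tau)+[0,1]^D$, $\tau\in[R]$. Otherwise $|\ell(\zeta(\tau))|\le\|c\|_1$ for $D+1$ values $\tau\in[R]$. The coefficients of each Lagrange basis polynomial for these values have absolute sum at most $(R+1)^D$. Interpolating the polynomial $\ell(\zeta(\tau))$ gives $K_0\|c\|_1\le(D+1)(R+1)^D\|c\|_1$, a contradiction.

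Fix $j$ and $s$. Only polynomially many patterns occur along the curve $\zeta(\tau)$, and the set of $\zeta$ with a given pattern is defined by polynomially many affine inequalities. Both bounds are independent of $R$ and $\theta$. By the claim, the pattern is constant on $\zeta(\tau)+[0,1]^D$ for all but polynomially many $\tau\in[R]$. Choose a polynomial $R$ so that the exceptions form at most an $\eps/8$ fraction.

Replacing $\zeta(\tau)$ by a uniform point of its cube then changes the mean of $H$ by at most $\eps/4$. Replacing $G^8$ by $[0,1]^8$ changes it by at most $\eps/4$ more. The resulting mean is at most $\eps/4$. So $\theta$ has accuracy at most $1/2+3\eps/4$ on the dataset. All its entries have polynomial bit-length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Take $m=1$, the head of Lemma~\ref{lem:head} and the dataset of Lemma~\ref{lem:data}. Divide all data inputs by a common factor to bring them into $[-1,1]$. In the Pfaffian case a polynomial factor suffices. This only rescales $W$, which does not affect validity. If $\varphi$ is satisfiable, Lemma~\ref{lem:head} shows that the instance is YES. If not, then no $W$ is valid by Lemma~\ref{lem:span}(b), and Lemma~\ref{lem:data} shows that the instance is NO.
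\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Apply the same construction to the satisfiable instance $x_1=1$, with $m'=m+c$ in place of $m$ for a large constant $c$. In the Pfaffian case, fix a dataset for which Lemma~\ref{lem:data} succeeds. Accuracy above $1/2+\eps$ implies that $W$ is valid, so $\kappa=w_1w_2/(w_3w_4)$ satisfies~\eqref{eq:ratio} with $m'$. In particular $\kappa\in[\frac14,2]$.

Suppose that the weights have the stated form. Then $\kappa=2^ep/q$ with $|p|,|q|\le2^{4\cdot2^m}$. Since $\kappa\ge\frac14$, the denominator of $\kappa$ is at most $4\cdot2^{4\cdot2^m}$, whatever the value of $e$. Its nonzero distance from $(t-1)/t$ is thus at least $2^{-4\cdot2^m}/(4t)$. As $t\le\poly(m')$, this exceeds $2^{-2^{m'}}$ for large $c$, which contradicts~\eqref{eq:ratio}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
For polynomial $\sigma$, use the reduction of Theorem~\ref{thm:weak}. By Lemma~\ref{lem:head}, its YES instances have witnesses in $[-1,1]$.

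For Lipschitz $\sigma$ and parameters in $[-1,1]$, induction over the neurons bounds every value by $2^{\poly}$. It also shows that perturbing the parameters and the computed activations by $\delta$ changes the output by at most $2^{\poly}\delta$. The verifier guesses parameters with polynomially many bits, evaluates the network to within $1/8$, and accepts if the computed value of $y_if_\theta(x_i)$ is at least $1/2$ for all $i$. A rounded YES witness is accepted, and any accepted witness has accuracy $1$.
\end{proof}

\section{The Constructive Radical Conjecture Implies $\NP\subseteq\mathrm{BPP}$}\label{sec:radical}

The constructive univariate radical conjecture, as stated in~\cite{BJ,DM}, asserts in particular that a randomized polynomial-time algorithm converts a straight-line program for $f\in\Z[x]$ into one for $\operatorname{rad}f$, the product of the distinct irreducible factors of $f$. The conditional lower bounds of those papers combine it with $\NP\not\subseteq\mathrm{BPP}$. The following observation, which uses Plaisted's encoding~\cite{Pla}, shows that the two assumptions cannot both hold. It does not affect the reductions from PosSLP in~\cite{DM}.

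\begin{theorem}
The constructive univariate radical conjecture implies $\NP\subseteq\mathrm{BPP}$.
\end{theorem}
\begin{proof}
Take a 3-CNF formula with three distinct variables in each clause. Assign the $i$-th prime $p_i$ to variable $i$, and let $N=\prod_ip_i$. An $N$-th root of unity encodes the assignment in which variable $i$ is true when $p_i$ divides the order of the root. Every assignment is encoded by some root.

For a clause, let $k$ be the product of its three primes, and let $k'$ be the product of the primes of its negated variables. A root $\omega$ falsifies the clause exactly when $\omega^{N/k}$ has order $k'$. These $\omega$ are precisely the roots of the $k'$-th cyclotomic polynomial evaluated at $x^{N/k}$. Since $k'$ is polynomially bounded, this polynomial has a short, efficiently computable straight-line program.

Let $f$ be the product of these polynomials over all clauses. The formula is unsatisfiable if and only if $\operatorname{rad}f=\pm(x^N-1)$. Given a program for $\operatorname{rad}f$, randomized identity testing~\cite{IM} decides this in polynomial time.
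\end{proof}

\end{document}
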